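# Optimal Adaptation for Link Selection in Multi-Channel Multiple Access with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller matches $n$ users to $m$ unreliable channels, observes only the links it uses, and seeks to maximize a concave utility of the average throughputs. Wijewardena, Neely and Luo obtained an expected utility gap of $\mathcal O(\sqrt{\log(T)/T})$ on every window of $T$ slots in which the success probabilities are constant. We determine the optimal gap up to an absolute constant. For utilities with slopes at most $B$ and $T\ge\max\{n,m\}\ge 2$, it is
$$\Theta\big(B\min\{n,m\}\sqrt{\max\{n,m\}/T}\big).$$
Adaptation therefore costs no logarithmic factor. Our algorithm is deterministic and computes one max-weight schedule per slot. Its guarantee also holds with high probability, under arbitrary combinatorial constraints, and when the probabilities drift inside the window. For a single channel, we further determine the optimal trade-off among all window lengths.

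## I. Introduction

A controller shares $m$ channels among $n$ users in slots $t\in\mathbb N$. In every slot it picks a matching of users to channels. A transmission by user $i$ on channel $j$ succeeds with an unknown probability $q_{i,j}$, and only the outcomes of the chosen links are revealed. Let $X_i(t)$ be the amount delivered by user $i$. For a window $W$ of consecutive slots, put $\overline{\boldsymbol X}_W=\frac1{|W|}\sum_{t\in W}\boldsymbol X(t)$.

Suppose the probabilities are constant on $W$, and let $\phi^{\rm opt}$ be the best long-run value of a utility $\phi$ under them. An algorithm is *adaptive* if the gap
$$\phi^{\rm opt}-\phi\big(\mathbb E\{\overline{\boldsymbol X}_W\}\big)\tag{1}$$
is small on every such window of length $T$. The algorithm knows $T$. It does not know where the window lies, and the earlier channel behavior is arbitrary.

Write $k=\min\{n,m\}$ and $s=\max\{n,m\}$, and let $B$ bound the slopes of $\phi$. Theorem 1 of Wijewardena, Neely and Luo [1] bounds (1) by $\mathcal O(\sqrt{\log(T)/T})$. In terms of their parameters $\eta,\varepsilon,V$, their bound includes the terms
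$$\frac{\eta ns(BV+1)^2}{V}+\frac{2\varepsilon s}{\eta V}+\frac{s\log(s/\varepsilon)}{\eta VT}\ \ge\ 2Bs\sqrt{\frac{n\log(2sT)}{T}},$$
where the inequality holds for every tuning. We reduce the gap to $\mathcal O(Bk\sqrt{s/T})$ and prove that this is optimal.

### A. Related work

Max-weight scheduling [2] and drift-plus-penalty control [3] address networks whose state is observed before each decision. With such observations, Neely [4] obtains the optimal adaptation time $\Theta(1/\epsilon^2)$ even for renewal systems. Under bandit feedback, concave objectives are studied in [5], [6], and recently for Markovian channels in [7]. Those guarantees start at a known time. Max-weight with discounted confidence bounds is used for queue stability in [8].

For linear rewards and a known starting time, logarithmic factors were removed for bandits in [9] and for combinatorial semi-bandits in [10]; see [11] for an index policy. For changing linear rewards, [12], [13] bound the total dynamic regret up to logarithmic factors. Such bounds do not control an individual window. They also do not cover the problem produced by a concave utility, in which the weights of the links react to past outcomes in every slot. To our knowledge, [1] gives the best previous bound on (1).

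**Table I. Guarantees under matching constraints.**

| Work | Utility | Adaptive | Scheduling step | Order of the gap |
|---|---|---|---|---|
| Audibert et al. [10] | Linear | No | Projection, sampling | $Bk\sqrt{s/T}$ |
| UCB MAC [1] | Concave | No | Max-weight | $\sqrt{\log(T)/T}$ for fixed $n,m,B$ |
| Adaptive MAC.CF [1] | Concave | Yes | Closed form, sampling | $\sqrt[3]{\log(T)/T}$ for fixed $n,m,B$ |
| Adaptive MAC [1] | Concave | Yes | Projection, sampling | $Bs\sqrt{n\log(sT)/T}$ |
| **This paper** | Concave | Yes | Max-weight | $Bk\sqrt{s/T}$ (optimal) |

Several ingredients are borrowed. The auxiliary variables and bounded virtual queues are those of [1], [3]. Error probabilities proportional to the sample size come from MOSS [9]. Our counters are Page's CUSUM statistics [14], which restart bandit indices in [15] and control sampling in [16]. Re-exploration at several scales appears in [12], and a bonus that grows with idle time appears in [17]. The new ingredient is a way of coupling the scales so that their costs sum geometrically, however the link is scheduled.

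### B. Our Contributions

1. **Optimal adaptive rate.** Theorem 1 improves the bound of [1] by a factor of order $\sqrt{ns\log(sT)}/k$. Theorem 3 gives a matching lower bound.
2. **A stronger guarantee in a wider model.** Theorem 1 bounds the realized utility with an exponential tail. It allows correlated links and drift within the window. It also covers general combinatorial constraints, which [1] leaves for future work.
3. **An index for any scheduler.** Theorem 2 bounds the errors of a single-link index under every causal scheduling rule.
4. **All window lengths.** For a class of systems that includes the single channel, Theorem 4 shows that one tuning of our algorithm matches any given algorithm at all window lengths at once, up to an absolute constant.

Our constants are large and unoptimized. The improvement is in the order of the bound.

### C. Notation

We write $[a:b]=\{a,\dots,b\}$, $[a]=[1:a]$ and $[x]_+=\max\{x,0\}$. Logarithms are natural.

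### D. Assumptions

As in [1], we assume the following.

- **A1.** The function $\phi:[0,1]^n\to\mathbb R$ is concave and entrywise nondecreasing, and $|\phi(\boldsymbol x)-\phi(\boldsymbol y)|\le B\|\boldsymbol x-\boldsymbol y\|_1$ for a known $B>0$.
- **A2.** The controller can maximize $\phi$ plus a linear function over $[0,1]^n$.

## II. Problem Setup

There are $d$ links. Link $e$ belongs to user $i(e)$, and every user owns a link, so $n\le d$. In slot $t$ the controller picks $\boldsymbol Y(t)$ from a nonempty family $\mathcal Y\subseteq\{0,1\}^d$. Each schedule has at most $k\le d$ links and at most one link per user. Matchings correspond to $d=nm=ks$.

Link $e$ has an outcome $S_e(t)\in[0,1]$, which is observed if $Y_e(t)=1$. Thus $X_i(t)=\sum_{e:i(e)=i}Y_e(t)S_e(t)$. Let $\mathcal H(t)$ be the history before slot $t$, and put $\mu_e(t)=\mathbb E\{S_e(t)\mid\mathcal H(t)\}$.

For $\boldsymbol q\in[0,1]^d$ and $\rho\in[0,1]$, a fixed interval $W$ is a *$(\boldsymbol q,\rho)$-window* if, almost surely,
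$$q_e\le\mu_e(t)\le q_e+\rho\qquad\text{for all }e\in[d],\ t\in W.$$
We assume nothing outside $W$ and no independence across links. The setting of [1] has $\rho=0$.

### A. Deterministic Problem

Let $x_i(\boldsymbol P)=\sum_{e:i(e)=i}q_eP_e$, and define
$$\phi^{\rm opt}=\max\{\phi(\boldsymbol x(\boldsymbol P)):\boldsymbol P\in\operatorname{conv}\mathcal Y\}.$$
This is the optimal long-run utility under constant means $\boldsymbol q$. Indeed, every policy then has $\mathbb E\{\overline{\boldsymbol X}_W\}=\boldsymbol x(\mathbb E\{\overline{\boldsymbol Y}_W\})$, and independent sampling of schedules realizes any $\boldsymbol P$.

Fix a maximizer $\boldsymbol P^*$ and put $\boldsymbol x^*=\boldsymbol x(\boldsymbol P^*)$. Since $\sum_eP^*_e\le k$, every algorithm has gap at most $\phi(\boldsymbol x^*)-\phi(\boldsymbol 0)\le Bk$.

## III. Intuition Behind the Algorithm

We run drift-plus-penalty with an index $U_e(t)$ in place of $q_e$. Two errors arise. The *shortfall* $[q_e-U_e(t)]_+$ matters in every slot. The *excess* $[U_e(t)-q_e]_+$ matters only when the link transmits.

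Each index is a baseline plus a bonus. The baseline is recomputed after frames of $1,4,16,\dots$ transmissions, and an alarm restarts this sequence. The error probabilities assigned to the frames have a bounded sum, however many restarts occur.

The bonus protects against an outdated baseline. While a link is idle, its bonus climbs a ladder of geometrically spaced rungs. The link leaves a rung of height $\delta$ once it has been idle for $A\delta$ slots, where $A$ is a parameter. Thus each transmission pays a bonus proportional to the preceding idle time, and the total is $\mathcal O(T/A)$ regardless of the number of rungs.

Suppose now that the mean rises to $\Delta$ above the baseline. A rung of height $\delta<\Delta$ then causes a shortfall of about $\Delta A\delta$ per transmission. Each rung therefore tests for an increase at its own scale and at every larger scale, and it is skipped while a test is positive. The rung is used for about $(1+\log(\Delta/\delta))^2/\Delta^2$ further transmissions, at a cost of
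$$A\,(\delta/\Delta)\,(1+\log(\Delta/\delta))^2.$$
These costs sum to $\mathcal O(A)$. Finally, a rung uses only the transmissions that reached it. This prevents the scheduler from exploiting the slots in which the rung is skipped by chance.

## IV. Ladder MAC Algorithm

Fix an integer $T\ge d/k$ and set
$$M=\frac{kT}{d}\ge1,\qquad A=\sqrt{\frac{dT}{k}},\qquad V=\frac1B\sqrt{\frac{kT}{n}},\qquad K_j=2(j+1)(j+2).$$
We will use $\sum_{j\ge0}1/K_j=1/2$ and $\sum_{j\ge0}2^{-j}K_j=32$.

Time is divided into *epochs* of $T$ slots. Every link runs its own copy of Algorithm 1, in which we omit the subscript $e$. The variable $N$ counts its transmissions in the epoch, and $a$ is its age.

---

**Algorithm 1: Index of one link**

*Subroutine* NEW$(r,y)$. Start a *frame* of level $r$. Using the current $N$, fix for this frame
$$\omega=\frac{4^rM}{(M+N)^2},\quad \lambda=9\omega^{-1/4},\quad \theta=\lambda2^r,\quad b=\min\{1,\,y+\lambda2^{-r}\},$$
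and $\delta_\ell=2^{\ell-r}$ for $\ell\in[0:r]$. Set $c=D=0$, and $Z_{\ell,h}=0$ for $0\le\ell\le h\le r$.

At the start of an epoch, set $N=0$ and $a=1$, and call NEW$(0,0)$. In each slot $t$:

1. Call rung $\ell$ *open* if $\delta_hZ_{\ell,h}<K_{h-\ell}$ for all $h\in[\ell:r]$, and *closed* otherwise. Let $\ell(t)$ be the smallest open rung with $a\le A\delta_\ell$. If there is none, let $\ell(t)=r$.
2. Output $U(t)=b+2\delta_{\ell(t)}$.
3. If $Y(t)=0$, increase $a$ by one and end the slot.
4. Otherwise set $a=1$, increase $N$ and $c$ by one, add $S(t)-b$ to $D$, and update
$$Z_{\ell,h}\leftarrow[Z_{\ell,h}+S(t)-b-\delta_h]_+\qquad\text{for all }\ell\le\ell(t),\ h\in[\ell:r].$$
5. If $|D|\ge3\theta$, or $\delta_hZ_{\ell,h}\ge\sqrt\lambda+h$ for some $(\ell,h)$, raise an *alarm* and call NEW$(0,0)$. Otherwise, if $c=4^r$, call NEW$(r+1,y)$, where $y=b+D/c$ is the sample mean of the frame.

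---

**Algorithm 2: Ladder MAC**

Set $\boldsymbol Q(1)=\boldsymbol 0$. In each slot $t$:

1. Choose $\boldsymbol\gamma(t)\in[0,1]^n$ to maximize $V\phi(\boldsymbol\gamma)-\langle\boldsymbol Q(t),\boldsymbol\gamma\rangle$.
2. Choose $\boldsymbol Y(t)\in\mathcal Y$ to maximize $\sum_eQ_{i(e)}(t)U_e(t)Y_e$.
3. Pass the feedback to the indices, and set $\boldsymbol Q(t+1)=[\boldsymbol Q(t)+\boldsymbol\gamma(t)-\boldsymbol X(t)]_+$.

Ties are broken by a fixed rule.

---

**Theorem 1.** *Let $W$ be any $(\boldsymbol q,\rho)$-window, of any length $L$, and put*
$$\mathcal E=\sqrt{kd}\left(\frac1{\sqrt T}+\frac{\sqrt T}{L}\right)+k\rho.$$
*With the absolute constant $C=5\cdot10^5$, Algorithm 2 satisfies*
$$\phi^{\rm opt}-\phi\big(\mathbb E\{\overline{\boldsymbol X}_W\}\big)\le\phi^{\rm opt}-\mathbb E\{\phi(\overline{\boldsymbol X}_W)\}\le CB\mathcal E.$$
*Moreover, for each $\beta\in(0,1)$, with probability at least $1-\beta$,*
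$$\phi^{\rm opt}-\phi(\overline{\boldsymbol X}_W)\le CB\mathcal E\log(4/\beta).$$
*In particular, for matchings with $\rho=0$ and $L\ge T$, the gap (1) is at most $2CBk\sqrt{s/T}$.*

Theorem 1 rests on the following property of a single link.

**Theorem 2.** *Run Algorithm 1 with arbitrary $\mathcal H(t)$-measurable decisions $Y(t)\in\{0,1\}$. Let $I$ be a fixed interval inside one epoch, with first slot $t_1$, on which $q\le\mu(t)\le q+\rho$. Let $N_I$ and $N_{\rm ep}$ count the transmissions in $I$ and in the whole epoch. With all expectations conditioned on $\mathcal H(t_1)$,*
$$\mathbb E\Big\{\sum_{t\in I}[q-U(t)]_+\Big\}\le816A,\tag{2}$$
$$\mathbb E\Big\{\sum_{t\in I}Y(t)[U(t)-q]_+\Big\}\le27000\,\frac{M+\mathbb E\{N_{\rm ep}\}}{\sqrt M}+4200\rho\,\mathbb E\{N_I\}+\frac{8T}{A}.\tag{3}$$

### A. Discussion of the Algorithm

Levels never exceed $1+\log_4T$. Each link therefore stores $\mathcal O(\log^2T)$ counters, which are updated only when it transmits. For matchings, step 2 of Algorithm 2 is one assignment problem. No Sinkhorn iterations or Birkhoff decompositions are needed.

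### B. Preliminary Lemmas

**Lemma 1.** *On every sample path, the frames of an epoch have the following properties.*

1. *Every frame has $\omega\le1$, and hence $\lambda\ge9$ and $b\in[0,1]$. The sum of $\omega$ over all frames is at most $6$.*
2. *Every frame has $\theta\le\theta_{\max}:=13(M+N_{\rm ep})/\sqrt M$.*
3. *The parameters $\omega',\lambda',\theta'$ of a possible successor at level $r+1$ are known when the frame starts. They satisfy $\omega'\le\min\{1,4\omega\}$ and $\sqrt2\,\theta\le\theta'\le4\theta$.*

*Proof.* Let $N$ denote the count at the start of the frame. A frame of level $r\ge1$ directly follows a frame with $4^{r-1}$ transmissions. Hence $(M+N)^2\ge4MN\ge4^rM$, which gives $\omega\le1$. Also,
$$\omega\le4\sum_{N-4^{r-1}<j\le N}\frac{M}{(M+j)^2}.$$
These ranges of $j$ are disjoint for distinct frames, and $\sum_{j\ge1}M/(M+j)^2\le1$. So the frames of positive level contribute at most $4$. Frames of level zero have $\omega\le1/M\le1$ and start at distinct values of $N\ge0$. They contribute at most $2$.

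For part 2, use $\theta=9(M+N)^{1/2}(4^r/M)^{1/4}$ and $4^r\le4(M+N)$ to get
$$\theta\le9\sqrt{2M}\,(1+N/M)^{3/4}\le\theta_{\max}.$$
For part 3, replace $(r,N)$ by $(r+1,N+4^r)$ in these formulas and use $M+N+4^r\le5(M+N)$. ∎

For Lemmas 2–5, fix the setting of Theorem 2. A *piece* $J$ is a nonempty intersection of a frame with $I$, and it inherits the parameters of that frame. We number the pieces in time order. Whether slot $t$ belongs to a given piece is determined by $\mathcal H(t)$. We write $\mathbb E_J$ and $\mathbb P_J$ for conditioning on the history at the first slot of $J$.

**Lemma 2.** *Let $\chi(t)\in\{0,1\}$ be $\mathcal H(t)$-measurable and zero outside $J$, with $\sum_t\chi(t)\le u$. If $u,y>0$ are known at the start of $J$, then for either sign*
$$\mathbb P_J\Big\{\max_t\ \pm\sum_{\tau\le t}\chi(\tau)(S(\tau)-\mu(\tau))\ge y\Big\}\le e^{-2y^2/u}.$$

*Proof.* Hoeffding's lemma gives
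$$\mathbb E\{e^{v(S(t)-\mu(t))}\mid\mathcal H(t)\}\le e^{v^2/8}\qquad(v\in\mathbb R).\tag{4}$$
Thus $\exp\big(\sum_{\tau\le t}\chi(\tau)[v(S(\tau)-\mu(\tau))-v^2/8]\big)$ is a nonnegative supermartingale. Apply the maximal inequality with $v=\pm4y/u$. ∎

### C. Analysis of the Index

The next two lemmas hold for every piece, including one whose counters contain data from before $I$.

**Lemma 3.** *We have $\mathbb E_J\{\sum_{t\in J}[q-U(t)]_+\}\le272A$. The sum is zero if $b\ge q$.*

*Proof.* The sum is zero if $q-b\le2\delta_0$. Otherwise, let $h$ be the largest index with $2\delta_h<q-b$. Since $q-b\le1=\delta_r$, we have $h<r$ and $q-b\le4\delta_h$. A shortfall occurs only when $\ell(t)\le h$, and it is at most $4\delta_h$.

Fix $\ell\le h$ and write $K=K_{h-\ell}$. An *update* is a transmission in $J$ with $\ell(t)\ge\ell$. For $u\ge0$, let $J_u$ be the set of slots of $J$ that have $\ell(t)=\ell$ and are preceded by exactly $u$ updates.

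Between transmissions the counters are frozen and the age grows, so $\ell(t)$ cannot decrease. Hence the first transmission in $J$ at or after a slot of $J_u$ is an update. All slots of $J_u$ therefore lie in one gap between transmissions and have distinct ages. These ages are at most $A\delta_\ell$ because $\ell<r$. Thus $|J_u|\le A\delta_\ell$.

If $J_u$ is nonempty, rung $\ell$ is open after $u$ updates. With sums taken over those updates,
$$\frac K{\delta_h}>Z_{\ell,h}\ge\sum(S(t)-b-\delta_h)\ge\sum(S(t)-\mu(t))+u\delta_h.$$
For $u\ge2K/\delta_h^2$, this forces the last sum below $-u\delta_h/2$. Lemma 2 bounds the probability of that event by $e^{-u\delta_h^2/2}$. Since $2K/\delta_h^2$ is an integer,
$$\sum_{u\ge0}\mathbb P_J\{J_u\ne\emptyset\}\le\frac{2K}{\delta_h^2}+\sum_{u\ge1}e^{-u\delta_h^2/2}\le\frac{2K+2}{\delta_h^2}.$$
The expected shortfall is therefore at most
$$\sum_{\ell\le h}4\delta_h\cdot A\delta_\ell\cdot\frac{2K_{h-\ell}+2}{\delta_h^2}\le4A\sum_{j\ge0}2^{-j}(2K_j+2)=272A.\qquad∎$$

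**Lemma 4.** *Let $\nu=\sum_{t\in J}Y(t)$, and let $a(t)$ be the age at the start of slot $t$. Then*
$$\mathbb E_J\Big\{\sum_{t\in J}Y(t)[U(t)-q]_+\Big\}\le128\theta+17\rho\,\mathbb E_J\{\nu\}+\frac8A\,\mathbb E_J\Big\{\sum_{t\in J}Y(t)a(t)\Big\}.$$

*Proof.* We treat the baseline first. Put $\Delta=[q+\rho-b]_+$. The alarm rule for $D$ gives
$$\Big|\sum_{t\in J}Y(t)(S(t)-b)\Big|\le6\theta+1\le7\theta.$$
Taking expectations and using $q\le\mu(t)\le q+\rho$, we obtain
$$\max\{[b-q]_+,\Delta\}\ \mathbb E_J\{\nu\}\le7\theta+\rho\,\mathbb E_J\{\nu\}.\tag{5}$$

For the bonus, let $\mathcal L=\{\ell:\delta_\ell\ge2\Delta\}$ and define the Lyapunov function
$$\Psi=\sum_{\ell\in\mathcal L}\delta_\ell\sum_{h=\ell}^r\frac{Z_{\ell,h}^2}{K_{h-\ell}}.$$
At the start of $J$, the alarm rule ensures $Z_{\ell,h}<(\sqrt\lambda+h)/\delta_h$. Also, $\sum_{\ell\le h}\delta_\ell/K_{h-\ell}\le\delta_h/2$. Since $\lambda\ge9$, the initial value satisfies
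$$\Psi\le\frac12\sum_{h\ge0}(\sqrt\lambda+h)^22^{r-h}=2^r(\lambda+2\sqrt\lambda+3)\le2\theta.\tag{6}$$

Consider a slot $t\in J$ with $Y(t)=1$. Primes denote values after step 4 and before any restart, and $\mathbb E_t$ denotes conditioning on $\mathcal H(t)$. Let $\ell\in\mathcal L$, $\ell\le\ell(t)$ and $h\ge\ell$. Since $\mu(t)-b\le\Delta\le\delta_h/2$,
$$\mathbb E_t\{(Z'_{\ell,h})^2\}\le\mathbb E_t\{(Z_{\ell,h}+S(t)-\mu(t)-\delta_h/2)^2\}\le Z_{\ell,h}^2-\delta_hZ_{\ell,h}+\tfrac12.$$
The last step uses $\delta_h\le1$ and the fact that the conditional variance of $S(t)$ is at most $1/4$. It follows that
$$\mathbb 1\{\ell\text{ closed}\}\le\sum_{h=\ell}^r\frac{\delta_hZ_{\ell,h}}{K_{h-\ell}}\le\frac14+\sum_{h=\ell}^r\frac{Z_{\ell,h}^2-\mathbb E_t\{(Z'_{\ell,h})^2\}}{K_{h-\ell}}.$$
Multiply by $\delta_\ell$ and sum over these $\ell$. The counters with $\ell>\ell(t)$ do not move, and $\sum_{\ell\le\ell(t)}\delta_\ell\le2\delta_{\ell(t)}$. Hence
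$$\sum_{\ell\in\mathcal L,\ \ell\le\ell(t)}\delta_\ell\,\mathbb 1\{\ell\text{ closed}\}\le\frac{\delta_{\ell(t)}}2+\Psi-\mathbb E_t\{\Psi'\}.\tag{7}$$

Every rung below $\ell(t)$ is closed or has $\delta_\ell<a(t)/A$. The heights of the latter rungs sum to at most $2a(t)/A$. The heights of the rungs outside $\mathcal L$ sum to at most $4\Delta$. By (7),
$$\delta_{\ell(t)}=\delta_0+\sum_{\ell<\ell(t)}\delta_\ell\le\delta_0+\frac{2a(t)}A+4\Delta+\frac{\delta_{\ell(t)}}2+\Psi-\mathbb E_t\{\Psi'\}.$$
Solving for $\delta_{\ell(t)}$ gives
$$[U(t)-q]_+\le[b-q]_++16\Delta+4\delta_0+\frac{8a(t)}A+4\big(\Psi-\mathbb E_t\{\Psi'\}\big).$$

Sum over the transmissions in $J$ and take expectations. By (5), the first two terms contribute at most $119\theta+17\rho\,\mathbb E_J\{\nu\}$. The third contributes at most $4\cdot2^r\le\theta$, since $\nu\le4^r$. The last telescopes to at most $8\theta$ by (6). ∎

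Call a piece *calibrated* if
$$\min\{1,\,q+\tfrac12\lambda2^{-r}\}\le b\le q+\rho+\tfrac32\lambda2^{-r},$$
and *wide* if $\lambda2^{-r}\ge2\rho$. A calibrated piece has $b\ge q$. A piece of level zero has $b=1$, so it is both calibrated and wide.

**Lemma 5.** *Let $J$ be a piece other than the first.*

1. *If $J$ is calibrated and wide, it raises an alarm with $\mathbb P_J$-probability at most $10^{-4}\omega$.*
2. *The $\mathbb P_J$-probability that the next piece exists and is not calibrated is at most $4\cdot10^{-4}\omega$.*

*Proof.* The piece begins together with its frame, so $D$ and all counters start at zero. From $\omega^{-v}\ge1+v\log(1/\omega)$ we get
$$\lambda^2/8\ge10+\log(1/\omega),\qquad\min\{2\lambda^2,\,8\sqrt\lambda\}\ge24+\log(1/\omega).\tag{8}$$

1\) Here $0\le b-\mu(t)\le2\lambda2^{-r}$ on $J$. Thus $|D|\ge3\theta$ requires a partial sum of $Y(t)(S(t)-\mu(t))$ to reach $\theta$ in absolute value. By Lemma 2, this has probability at most $2e^{-2\lambda^2}$.

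Next fix $(\ell,h)$. Put $z=8\delta_hZ_{\ell,h}$ and $f(z)=e^z-1-z$. The function $f$ is nonnegative, vanishes at zero, and increases on $[0,\infty)$. When this counter is updated, $z'\le[z+w]_+$ with $w=8\delta_h(S(t)-\mu(t)-\delta_h)$. By (4), $\mathbb E_t\{e^w\}\le1$, so
$$\mathbb E_t\{f(z')\}\le\mathbb E_t\{f(z+w)\}\le f(z)+8\delta_h^2.$$
There are at most $4^r$ updates. Hence the final value of $f(z)$ in $J$, before any restart, has mean at most $8\cdot4^h$.

If this counter raises the alarm, that final value is at least $\frac12e^{8(\sqrt\lambda+h)}$. Markov's inequality and a union bound show that some counter raises the alarm with probability at most
$$16e^{-8\sqrt\lambda}\sum_{h\ge0}(h+1)(4e^{-8})^h\le17e^{-8\sqrt\lambda}.$$
By (8), the total alarm probability is at most $19e^{-24}\omega\le10^{-4}\omega$.

2\) An uncalibrated successor has level $r+1$, so $J$ must contain exactly $4^r$ transmissions. Suppose $|\sum_{t\in J}Y(t)(S(t)-\mu(t))|<\lambda'2^r/4$. Then the sample mean is within $\frac12\lambda'2^{-(r+1)}$ of the interval $[q,q+\rho]$, and the successor is calibrated. By Lemma 2, (8) and Lemma 1, the remaining probability is at most
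$$2e^{-(\lambda')^2/8}\le2e^{-10}\omega'\le4\cdot10^{-4}\omega.\qquad∎$$

**Proof of Theorem 2.** A piece after the second is *faulty* if it is not calibrated, or if it is calibrated and wide but raises an alarm. Sum Lemma 5 over the pieces and use Lemma 1:
$$\mathbb E\{\#\text{ faulty pieces}\}\le5\cdot10^{-4}\,\mathbb E\Big\{\sum_J\omega\Big\}\le1,$$
$$\mathbb E\Big\{\sum_{J\text{ faulty}}\theta\Big\}\le17\cdot10^{-4}\,\mathbb E\Big\{\sum_J\omega\theta\Big\}\le\mathbb E\{\theta_{\max}\}.$$
Only the first two pieces and the faulty pieces can have $b<q$. Lemma 3 now gives (2).

For (3), split the pieces into *runs* by cutting after every alarm. Along a run, $\theta$ grows by a factor of at least $\sqrt2$ per piece. Its sum over the run is therefore at most four times its value in the last piece.

The last piece of a run either raises an alarm or is the final piece of $I$. It thus falls into one of three cases.

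- It is the first, second or final piece of $I$. These contribute at most $3\theta_{\max}$ in total.
- It is faulty. These contribute at most $\mathbb E\{\theta_{\max}\}$ in expectation.
- It comes after the second piece and is not wide. Then $r\ge1$ and $\theta<8\rho\,4^{r-1}$. Its predecessor lies in $I$ and has $4^{r-1}$ transmissions, so these pieces contribute at most $8\rho N_I$ in total.

Consequently,
$$\mathbb E\Big\{\sum_J\theta\Big\}\le16\,\mathbb E\{\theta_{\max}\}+32\rho\,\mathbb E\{N_I\}.$$
The ages at the transmissions of an epoch sum to at most $T$. Summing Lemma 4 over the pieces proves (3), because $128\cdot16\cdot13\le27000$ and $128\cdot32+17\le4200$. ∎

### D. Analysis of the Algorithm

For $t\in W$, define
$$\xi(t)=\sum_e\Big(P_e^*[q_e-U_e(t)]_++Y_e(t)[U_e(t)-q_e]_+\Big),$$
$$\zeta(t)=\frac1V\sum_eQ_{i(e)}(t)Y_e(t)\big(\mu_e(t)-S_e(t)\big).$$
Put $G=BV+1$. Since $kT\ge d\ge n$, we have $G\le2BV$.

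**Lemma 6.** *On every sample path, $Q_i(t)\le G$ for all $i,t$. Almost surely,*
$$L\big(\phi^{\rm opt}-\phi(\overline{\boldsymbol X}_W)\big)\le2B\sum_{t\in W}\xi(t)+\sum_{t\in W}\zeta(t)+6BL\mathcal E.$$

*Proof.* If $Q_i(t)>BV$, then $\gamma_i(t)=0$, since by A1 lowering a positive $\gamma_i$ to zero would strictly improve step 1. In that case the queue does not grow. Otherwise $Q_i(t+1)\le BV+1$. Induction gives the queue bound.

All sums over $t$ below run over $W$. The queue recursion yields
$$\sum_t\gamma_i(t)\le\sum_tX_i(t)+G.\tag{9}$$
By Jensen's inequality, (9) and A1,
$$\sum_t\phi(\boldsymbol\gamma(t))\le L\phi(\overline{\boldsymbol X}_W)+BnG.\tag{10}$$
Square the recursion and use $(\gamma_i-X_i)^2\le\gamma_i+X_i$. Summing and applying (9), we get
$$\sum_t\langle\boldsymbol Q(t),\boldsymbol X(t)-\boldsymbol\gamma(t)\rangle\le\frac{nG^2}2+\frac{2kL+nG}2\le kL+nG^2.\tag{11}$$

The choice of $\boldsymbol\gamma(t)$ gives
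$$V\big(\phi^{\rm opt}-\phi(\boldsymbol\gamma(t))\big)\le\langle\boldsymbol Q(t),\boldsymbol x^*-\boldsymbol X(t)\rangle+\langle\boldsymbol Q(t),\boldsymbol X(t)-\boldsymbol\gamma(t)\rangle.\tag{12}$$
For the first term on the right,
$$\begin{aligned}\langle\boldsymbol Q(t),\boldsymbol x^*-\boldsymbol X(t)\rangle-V\zeta(t)&\le_{(a)}\sum_eQ_{i(e)}(t)\,q_e\big(P_e^*-Y_e(t)\big)\\&\le_{(b)}\sum_eQ_{i(e)}(t)\big(q_e-U_e(t)\big)\big(P_e^*-Y_e(t)\big)\le G\xi(t),\end{aligned}$$
where (a) uses $\mu_e(t)\ge q_e$ and (b) uses the max-weight rule.

Sum (12) over $W$, divide by $V$, and apply (10) and (11). The coefficient of $\sum_t\xi(t)$ is $G/V\le2B$. The deterministic remainder is
$$\frac{kL+nG^2}{V}+BnG\le B\sqrt{kn}\Big(\frac L{\sqrt T}+6\sqrt T\Big)\le6BL\mathcal E.\qquad∎$$

**Proof of Theorem 1.** Let $I\subseteq W$ be an interval inside one epoch, and apply Theorem 2 to every link. We have $\sum_eP_e^*\le k$. Together, the links transmit at most $kT$ times in the epoch and at most $k|I|$ times in $I$. So the conditional expectation of $\sum_{t\in I}\xi(t)$ is at most
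$$816kA+27000\,\frac{dM+kT}{\sqrt M}+\frac{8dT}A+4200\rho k|I|\le55000\sqrt{kdT}+4200\rho k|I|.$$
The window meets at most $L/T+2$ epochs. Hence, for every $t_1\in W$,
$$\mathbb E\Big\{\sum_{t\in W,\ t\ge t_1}\xi(t)\ \Big|\ \mathcal H(t_1)\Big\}\le\Gamma:=110000\,L\mathcal E.\tag{13}$$
Since $\mathbb E\{\zeta(t)\}=0$, Lemma 6 and Jensen's inequality give the bound in expectation.

For the tail we use the moment argument of Khas'minskii [18]. Let $\Xi=\sum_{t\in W}\xi(t)$. Each $\xi(t)$ is nonnegative and $\mathcal H(t)$-measurable, and
$$\Xi^p\le p!\sum_{t_1\le\dots\le t_p}\xi(t_1)\cdots\xi(t_p).$$
Applying (13) successively to the sums over $t_p,\dots,t_1$ gives $\mathbb E\{\Xi^p\}\le p!\,\Gamma^p$. Thus $\mathbb E\{e^{\Xi/(2\Gamma)}\}\le2$, and $\Xi\le2\Gamma\log(4/\beta)$ with probability at least $1-\beta/2$.

The $\zeta(t)$ are martingale differences with conditional range at most $2Bk$. By the Azuma–Hoeffding inequality, with probability at least $1-\beta/2$,
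$$\sum_{t\in W}\zeta(t)\le2Bk\sqrt{L\log(2/\beta)/2}\le BL\mathcal E\log(4/\beta).$$
The last step uses $2k\sqrt L\le\sqrt{kd}\,(L/\sqrt T+\sqrt T)$. Substituting both estimates in Lemma 6 completes the proof. ∎

## V. Lower Bound

The rate of Theorem 1 cannot be improved for any $n,m$ with $\max\{n,m\}\ge2$, even if the probabilities never change. The proof applies the change-of-measure argument of [19] to each row.

**Theorem 3.** *Consider matchings with $s\ge2$ and $\phi(\boldsymbol x)=B\sum_ix_i$. For every $T$ and every algorithm, possibly randomized, there are independent Bernoulli links with constant probabilities for which the gap (1) on $[1:T]$ is at least $\frac1{400}Bk\min\{1,\sqrt{s/T}\}$.*

*Proof.* This utility treats users and channels symmetrically, so arrange the links in $k$ rows and $s$ columns. Let $\epsilon=\frac1{25}\min\{1,\sqrt{s/T}\}$. Draw $j_1,\dots,j_k$ independently and uniformly from $[s]$, and set $q_{i,j}=\frac12+\epsilon\,\mathbb 1\{j=j_i\}$.

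Some matching covers all rows and contains one improved link for each distinct value among the $j_i$. The expected number of distinct values is $s(1-(1-1/s)^k)\ge(1-1/e)k$. Hence the average of $\phi^{\rm opt}$ is at least $Bk(\frac12+(1-1/e)\epsilon)$.

Let $N_{i,j}$ count the uses of link $(i,j)$. Fix a row $i$ and the draws of the other rows. Let $\mathbb P_j$ be the law of the actions and observations when $j_i=j$. Let $\mathbb P_0$ be this law when all means in row $i$ equal $1/2$. The chain rule gives
$$D_{\rm KL}(\mathbb P_0\|\mathbb P_j)=-\tfrac12\log(1-4\epsilon^2)\,\mathbb E_0\{N_{i,j}\}\le4\epsilon^2\,\mathbb E_0\{N_{i,j}\}.$$
By Pinsker's inequality, $\mathbb E_j\{N_{i,j}\}\le\mathbb E_0\{N_{i,j}\}+T\epsilon\sqrt{2\mathbb E_0\{N_{i,j}\}}$. Since $\sum_jN_{i,j}\le T$, averaging over $j$ yields
$$\frac{\mathbb E\{N_{i,j_i}\}}T\le\frac1s+\epsilon\sqrt{\frac{2T}s}\le\frac12+\frac{\sqrt2}{25}.$$
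The average utility of the algorithm is at most $B(k/2+\epsilon\sum_i\mathbb E\{N_{i,j_i}\}/T)$. The average gap is therefore at least
$$Bk\epsilon\Big(\frac12-\frac1e-\frac{\sqrt2}{25}\Big)\ge\frac{Bk\epsilon}{16},$$
and some draw attains this value. ∎

Combine this with Theorem 1 for $T\ge s$, and with the trivial bound $Bk$ for $T<s$. The minimax adaptive gap is then $\Theta(Bk\min\{1,\sqrt{s/T}\})$.

## VI. Special Cases

### A. Single Channel and Disjoint Schedules

Suppose the links form $s\ge2$ disjoint groups of $k$ links each, so that $d=ks$, and the schedules are the subsets of a single group. One channel shared by $s$ users is the case $k=1$. For these systems Theorem 1 is also sharp when $L\ne T$. The proof hides a change in a rarely used group, as in [20], [21].

Let $\phi(\boldsymbol x)=B\sum_ix_i$ and fix an algorithm, possibly randomized. Let $g(L)$ be the supremum of (1) over windows of length $L$ and over independent Bernoulli outcomes whose probabilities are constant on the window.

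**Theorem 4.** *The number $\epsilon=\inf_Lg(L)/(Bk)$ lies in $(0,1]$, and for every $L$,*
$$g(L)\ge\frac{Bk}{65}\min\Big\{1,\ \epsilon+\frac{s}{\epsilon L}\Big\}.$$
*Consequently, Algorithm 2 with $T=\lceil s/\epsilon^2\rceil$ has gap $\mathcal O(g(L))$ on windows with constant probabilities, for all $L$ at once and with an absolute constant.*

*Proof.* We have $Bk\epsilon\le g(L)\le Bk$, so the lower bound is immediate if $\epsilon\ge1/4$. Otherwise choose $\epsilon'\in(\epsilon,1/4)$ and $L'$ with $g(L')\le Bk\epsilon'$. Put $L_1=\min\{L,\lfloor s/(8\epsilon')\rfloor\}\ge1$.

Call $\phi^{\rm opt}-B\sum_eq_eY_e(t)\ge0$ the *loss* of slot $t$. Give the links of the first group mean $1/2$, and all other links mean zero. A slot that uses another group loses $Bk/2$. The expected number of such slots in $[1:L_1L']$ is therefore at most $2\epsilon'L_1L'$.

By averaging, there are a block of $L_1$ consecutive slots and a group other than the first whose expected number of uses in the block is at most $2\epsilon'L_1/(s-1)\le1/2$. Raise the means of that group to one from the start of the block onward. The observations have the same law until the group is next used. So with probability at least $1/2$, it remains unused throughout the block.

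Every slot that does not use this group now loses at least $Bk/2$. The window of length $L$ that starts with the block shows that
$$g(L)\ge\frac{BkL_1}{4L}\ge\frac{Bk}{64}\min\Big\{1,\frac s{\epsilon'L}\Big\}.$$
Let $\epsilon'\downarrow\epsilon$. If $\epsilon=0$, this gives $g(L)\ge Bk/64$ for all $L$, a contradiction. For $\epsilon>0$, combine it with $g(L)\ge Bk\epsilon$ to obtain the stated bound.

For the last claim, Theorem 1 and the trivial bound give a gap of at most $Bk\min\{1,\ C(\epsilon+\sqrt2\,s/(\epsilon L))\}$. ∎

### B. Approximate Scheduling

Suppose step 2 of Algorithm 2 attains only a fraction $\alpha\in(0,1]$ of the maximum weight. Greedy matching, for example, has $\alpha=1/2$. Inequality (b) in Lemma 6 then holds with $\alpha\boldsymbol P^*$ in place of $\boldsymbol P^*$, and Theorem 2 is unaffected. Hence Theorem 1 holds with $\phi(\alpha\boldsymbol x^*)$ in place of $\phi^{\rm opt}$.

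## VII. Conclusions

Under matching constraints and bandit feedback, maximizing a concave utility on an unannounced window has the same minimax rate as doing so from a known starting time. A deterministic max-weight rule attains this rate, with exponential tails and with tolerance to drift. It remains open to obtain small constants, and to find the best dependence on $k$ for matchings on windows much shorter than $T$.
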